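# Global trajectory stabilization of an age-dependent SIR model by bounded vaccination feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An age-dependent SIR model with finite life span is studied, with vaccination at all ages as input. The contact kernel is Lipschitz continuous, lies between two positive constants and may depend on time. The target is any infected trajectory whose susceptible fraction is bounded away from zero, whether stationary, periodic or chaotic. An on–off law is designed under which every infected solution converges to the target. The convergence is exponential and robust when the infection persists in the target. The law only adds vaccination to that of the target, and the number of doses it adds is bounded independently of the initial state. It applies whenever the available additional vaccination rate exceeds the force of infection of the target by a positive margin. This threshold is optimal over the class of models: for every smaller multiple of the force of infection, there is a model in which no input succeeds. Finally, persistent targets whose vaccination rate is bounded away from zero are reached exactly in finite time. For endemic equilibria, when transmission depends only on the age of the susceptible individual, such a bound on one age interval is enough.

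*Key words:* epidemiology, partial integro-differential equations, positive control, global stabilization, exact controllability

## 1 Introduction

Vaccination is the main tool against an endemic disease, and a basic question is how much authority it gives over the course of the epidemic. The usual setting is the SIR model of Kermack and McKendrick [12], in which individuals are susceptible, infected, or permanently immune. Since contacts and vaccination depend on age, the model takes the form of a system of partial integro-differential equations (PIDE), whose threshold theory is developed in [10].

Without feedback, this system need not settle in the intended regime. An endemic equilibrium can be unstable [2,18] and give way to oscillations [14]. Several endemic equilibria can coexist [7], and seasonal contacts produce multiannual and chaotic epidemics [5]. Correcting such behaviour is difficult because vaccination is one-sided: it removes susceptible individuals and cannot restore them.

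Much of the control literature on age-dependent epidemics concerns optimal strategies (see e.g. [1,3]). Sonveaux and Winkin [17] instead derived a feedback that linearizes the PIDE when transmission depends only on the age of the susceptible individual. Their objective is eradication, and their convergence analysis treats a regularized closed loop. They leave open the analysis of saturated laws and the removal of full-state measurement.

Related results exist for other systems. Stabilization by a positive dilution rate is known globally for the age-structured chemostat [11] and regionally for predator–prey systems [20]. Linearizing boundary controls for transport equations are given in [13], and sliding-mode vaccination of finite-dimensional models in [9]. Controllability with positivity constraints is known for linear population models [8,15]. We are not aware of a global stabilization or controllability theorem, with vaccination as input, for endemic trajectories of the age-dependent SIR model with a general kernel.

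This paper proves such theorems for every Lipschitz kernel lying between two positive constants, when all ages can be vaccinated. A bounded on–off correction stabilizes any infected trajectory whose susceptible fraction is bounded away from zero, from every infected initial state and with a bounded stock of doses. The decision at a given age uses only measurements at that age. For persistent targets, the smallest vaccination capacity that works for all models is exactly the force of infection of the target.

The starting point is that a dose and an infection remove a susceptible individual in the same way, so vaccination can stand in for missing infections. A static form of this observation underlies [4]. Here it is used to turn the closed loop into an averaging process for the ratio between the actual and the desired force of infection. Related reductions to integral delay equations appear in [11].

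Section 2 states the model and Section 3 gives a priori estimates. The feedback is designed and analysed in Section 4, where Theorem 1 is the main result. The minimal capacity is determined in Section 5. Section 6 treats exact controllability.

## 2 Model formulation

### 2.1 Normalized SIR model

Let $L<\infty$ be the maximal age, $B$ the birth rate and $\mu\ge0$ the mortality rate. The population has the stationary age density $P(a)=B\exp(-\int_0^a\mu)$ and the size $N=\int_0^LP$. Write $D=\partial_t+\partial_a$. The susceptible and infected fractions satisfy

$$
Ds=-(\lambda+\Theta)s,\qquad Di=\lambda s-\gamma(a)i,\qquad s(t,0)=1,\quad i(t,0)=0. \tag{1}
$$

The input $\Theta(t,a)$ is the vaccination rate, and the force of infection is

$$
\lambda=\mathcal Ki,\qquad (\mathcal Kf)(t,a)=\int_0^L\beta(t,a,b)P(b)f(t,b)\,db. \tag{2}
$$

The model of [17] is the case $\beta(t,a,b)=\beta(a)$. The following is assumed throughout.

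**Assumption (A).** $P>0$ on $[0,L)$. The recovery rate $\gamma$ is Borel, bounded and nonnegative. The kernel $\beta$ is Lipschitz continuous on $[0,\infty)\times[0,L]^2$, and $0<\underline\beta\le\beta\le\overline\beta<\infty$.

Inputs are bounded nonnegative Borel functions. A state is a Borel pair $z=(s,i)$ on $[0,L]$ with $s,i\ge0$ and $s+i\le1$, satisfying the boundary conditions. The supremum norm in age is denoted by $\|\cdot\|$.

A *cohort* is a line $t-a=\text{constant}$, the constant being its birth time. Solutions are Lipschitz along each cohort and satisfy (1) almost everywhere on it. The *incidence* is $\lambda s$ and the *prevalence* is $J(t)=\int_0^LP(b)i(t,b)\,db$, so that

$$
\underline\beta J(t)\le\lambda(t,a)\le\overline\beta J(t)\le\overline\beta N. \tag{3}
$$

A solution, or its initial state, is *infected* if $J(0)>0$. Other initial states remain disease-free under every input.

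### 2.2 Reference trajectories

A *reference* is an infected solution $z^\star=(s^\star,i^\star)$, with any input $\Theta^\star$, such that $\inf_a s^\star(0,a)>0$. Then $s^\star\ge\underline s>0$ at all times. Its force of infection and prevalence are denoted by $\lambda^\star$ and $J^\star$. It is *persistent* if $\inf_tJ^\star(t)>0$. No stability is assumed, and $\Theta^\star=0$ is allowed.

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $L$, $P$, $\gamma$, the bounds and Lipschitz constant in (A), the reference, and the design parameters of Section 4. They never depend on time, on the initial state, or on the tolerance $\eta$ introduced below.

## 3 Dynamical analysis of the PIDE model

For a prescribed input, Model (1) has a unique global solution, with Lipschitz dependence on the initial state over bounded time intervals. This follows from the usual contraction argument along cohorts, which is carried out for the closed loop in Lemma 3.

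**Lemma 1.** *Let $f$ be Borel and Lipschitz along cohorts, with $|f|+|Df|\le E$ on $[t_1,t_2]\times[0,L]$. Then $\mathcal Kf$ and $\int_0^LPf\,db$ are Lipschitz there, with constant $CE$.*

*Proof.* For small $h>0$,

$$
\begin{aligned}
(\mathcal Kf)(t+h,a')={}&\int_0^h\beta(t+h,a',b)P(b)f(t+h,b)\,db\\
&+\int_0^{L-h}\beta(t+h,a',b+h)P(b+h)f(t+h,b+h)\,db .
\end{aligned}\tag{4}
$$

We have $|f(t+h,b+h)-f(t,b)|\le Eh$. Since $P$ is nonincreasing, $\int_0^{L-h}|P(b+h)-P(b)|\,db\le Bh$. Hence (4) differs from $(\mathcal Kf)(t,a)$ by at most $CE(h+|a-a'|)$. The second function corresponds to the kernel $1$. ∎

**Lemma 2.** *Consider an infected solution.*

*(i) $J(t)>0$ for all $t$. The functions $J$ and $\lambda$ are Lipschitz, and $\dot J\le G_0J$, $D\lambda\le G_0\lambda$. These constants depend only on the data in (A).*

*(ii) With $c$ depending also on an upper bound for $\Theta$,*

$$
J(t)\ge cJ(t')\ \ \text{for } L\le t'\le t\le t'+3L,\qquad J(t)\ge cJ(0)^3\ \ \text{for } t\le3L. \tag{5}
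$$

*Proof.* (i) Lemma 1 with $f=i$ gives Lipschitz continuity. If $J$ had a first zero, the cohorts born shortly before it would have $i>0$ at that time, which is a contradiction.

In (4) with $f=i$ and $a'=a+h$, the first integral is $O(h^2)$. In the second one, use $P(b+h)\le P(b)$ together with

$$
\beta(t+h,a+h,b+h)\le(1+Ch)\beta(t,a,b),\qquad i(t+h,b+h)\le i(t,b)+\overline\beta\int_t^{t+h}J.
$$

This gives $D\lambda\le C\lambda+CJ\le G_0\lambda$, by (3). The argument for $J$ is the same.

(ii) Let $t'>0$, $\ell=\min\{t',L/4\}$ and $t'\le t\le t'+L/2$. By (i), $J\ge cJ(t')$ on $[t'-\ell,t']$. The cohorts born in $[t'-\ell,t'-\ell/2]$ satisfy $s\ge c$. At time $t$ they therefore have $i\ge c\ell J(t')$, and their age is at most $3L/4$. Thus

$$
J(t)\ge c\ell^2J(t').
$$

Iteration gives the first inequality in (5). For the second, start from $t'=c_1J(0)$, with $c_1$ so small that $t'\le L/4$ and $J\ge J(0)/2$ on $[0,t']$. This gives $J\ge cJ(0)^3$ up to time $t'+L/2$, and the subsequent steps have $\ell=L/4$. ∎

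Apply Lemma 2 to the reference, whose prevalence is continuous and positive on bounded intervals. Since $i^\star(t,a)\le\overline\beta\int_{t-L}^tJ^\star$ for $t\ge L$, we obtain

$$
J^\star(t')\le CJ^\star(t)\ \ \text{for }|t-t'|\le6L,\qquad i^\star+|Di^\star|\le CJ^\star. \tag{6}
$$

By Lemma 1 and (3), $D\log\lambda^\star$ is bounded. Set

$$
G=G_0+\sup|D\log\lambda^\star| .
$$

Then $D\log(\lambda/\lambda^\star)\le G$ for every infected solution, whatever its input.

## 4 Positive closed-loop stabilization of the PIDE model

### 4.1 Feedback design

Write $\Theta=\Theta^\star+v$ and introduce the relative coordinates

$$
x=\frac{\lambda}{\lambda^\star},\qquad \xi=\log x,\qquad \sigma=\log\frac{s}{s^\star},\qquad u=\frac{\lambda s}{\lambda^\star s^\star}=e^{\sigma+\xi},
$$

with $\log0=-\infty$. On cohorts born at nonnegative times,

$$
D\sigma=\lambda^\star(1-x)-v,\qquad \sigma(t,0)=0. \tag{7}
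$$

The *capacity* $M(t,a)$ is the largest available value of $v$. It is a bounded Borel function with $\inf(M-\lambda^\star)>0$, for instance a constant larger than $\sup\lambda^\star$. Choose $\varepsilon\in(0,1]$ such that

$$
\alpha:=\inf(M-\lambda^\star)-\varepsilon G>0. \tag{8}
$$

With the switching function $w=\sigma+\varepsilon\xi$, the vaccination law is

$$
v=0\ \text{ if }w<0,\qquad v\in[0,M]\ \text{ if }w=0,\qquad v=M\ \text{ if }w>0. \tag{9}
$$

On $w=0$ it is understood in the usual sliding-mode sense [19]. By construction, $\Theta^\star\le\Theta\le\Theta^\star+M$.

**Remark 1.** If $\inf(M-\lambda^\star)>G$, one may take $\varepsilon=1$. The law is then an output feedback: an age group is vaccinated at full capacity when its incidence is above the target. During sliding, $v=\lambda^\star-\lambda+D\xi$. For $\beta=\beta(a)$ and an equilibrium reference, this reads

$$
\Theta=\Theta^\star+\beta J^\star-\beta J+\dot J/J .
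$$

When $P(L)=0$, this is the linearizing law of [17] with the gains $\tilde\alpha_2=\Theta^\star+\beta J^\star+2\mu+\gamma$ and $\tilde\alpha_1=(\mu+\gamma)(\tilde\alpha_2-\mu-\gamma)$. That law is thus the equivalent control of (9).

**Lemma 3.** *The closed loop (1), (9) has a unique global solution for every infected initial state. Moreover, $\|z(t)-z^\star(t)\|\le C\|z(0)-z^\star(0)\|$ for $t\le3L$.*

*Proof.* Fix a finite horizon, on which the constants may depend. First prescribe a continuous $\lambda$ with values in $[0,\overline\beta N]$. Since $s\le1$, the sign of $w$ is that of $s-\bar s$, where

$$
\bar s=\min\{2,\ s^\star(\lambda^\star/\lambda)^\varepsilon\}.
$$

This threshold equals $2$ for small $\lambda$, so it is a Lipschitz function of $\lambda\ge0$. For finite $n$, replace (9) by the Lipschitz law $v=M\min\{1,n(s-\bar s)^+\}$. Let $n=\infty$ stand for (9) itself.

Compare two solutions $s_1,s_2$ on one cohort, with data $(\lambda_1,n_1)$ and $(\lambda_2,n_2)$. Suppose that $s_1-s_2>|\bar s_1-\bar s_2|+1/n_1$. Either $s_2<\bar s_2$ and $v_2=0$, or $s_1-\bar s_1>1/n_1$ and $v_1=M$. In both cases $v_1s_1\ge v_2s_2$, so $D(s_1-s_2)\le|\lambda_1-\lambda_2|$. By symmetry,

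$$
\|s_1(t)-s_2(t)\|\le\|s_1(0)-s_2(0)\|+C\sup_{t'\le t}\|\lambda_1(t')-\lambda_2(t')\|+\frac1{n_1}+\frac1{n_2}. \tag{10}
$$

For fixed $\lambda$, the approximations therefore converge uniformly. The limit obeys (9), because near a point of a cohort where $s\neq\bar s$ the approximate inputs are eventually $0$ or $M$. By (10), it is the only solution.

Now solve the equation for $i$. By Lemma 1, $\mathcal Ki$ is again continuous with values in $[0,\overline\beta N]$. By (10),

$$
\|i_1(t)-i_2(t)\|\le C\|z_1(0)-z_2(0)\|+C\int_0^t\sup_{t''\le t'}\|\lambda_1(t'')-\lambda_2(t'')\|\,dt' .
$$

Hence an iterate of $\lambda\mapsto\mathcal Ki$ is a contraction, and Grönwall's inequality gives Lipschitz dependence on the initial state. Finally, $z^\star$ is itself a closed-loop solution, with $v=0$. ∎

### 4.2 Model in averaging form

To obtain robustness from the same proof, we allow a tolerance $\eta\ge0$. An *$\eta$-implementation* is the following situation.

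- The reference solves the model for a nominal kernel $\beta^\star$, which satisfies (A) with the same constants, and $|\log(\beta/\beta^\star)|\le\eta$.
- The pair $z$ is any infected solution for the true kernel $\beta$ whose input $\Theta^\star+v$ satisfies

$$
0\le v\le M,\qquad v=0\ \text{ if }w<-\eta,\qquad v=M\ \text{ if }w>\eta. \tag{11}
$$

The closed loop (1), (9) is the case $\eta=0$. Lemmas 4 to 6 concern $\eta$-implementations.

**Lemma 4.** *For $t\ge L$ there are probability densities $\pi_{t,a}$ on the triangle $\{\tau,b\ge0,\ \tau+b\le L\}$ such that the averages*

$$
\langle f\rangle(t,a)=\iint\pi_{t,a}(\tau,b)\,f(t-\tau,b)\,d\tau\,db
$$

*have the following properties.*

*(i) $e^{-\eta}\langle u\rangle\le x\le e^{\eta}\langle u\rangle$.*

*(ii) For a constant $h_0>0$, each of the sets $\{b\ge h_0\}$ and $\{\tau\ge h_0\}$ has mass at least $1/2$.*

*(iii) If $t_1\ge L$ and $|u-1|\le E$ at all times in $[t_1-L,t_2]$, then $|D\langle u\rangle|\le C_1E$ at times in $[t_1,t_2]$.*

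*Proof.* Integration of the equation for $i$ along cohorts gives

$$
(\mathcal Ki)(t,a)=\iint\beta(t,a,b+\tau)P(b+\tau)\,e^{-\int_b^{b+\tau}\gamma}\,(\lambda s)(t-\tau,b)\,d\tau\,db. \tag{12}
$$

The same formula holds for $\mathcal Ki^\star$, with $\lambda^\star s^\star$ in place of $\lambda s$. Let $\pi_{t,a}$ be the integrand of that formula divided by $(\mathcal Ki^\star)(t,a)$. Then $\langle u\rangle=\mathcal Ki/\mathcal Ki^\star$. Since $|\log(\mathcal Ki^\star/\lambda^\star)|\le\eta$, (i) follows.

By (3) and (6), $\pi_{t,a}\le C$, which gives (ii).

Under the hypothesis of (iii), $|i-i^\star|\le Ei^\star$ and $|D(i-i^\star)|\le CEJ^\star$ at times in $[t_1,t_2]$. Now use

$$
\langle u\rangle-1=\frac{\mathcal K(i-i^\star)}{\mathcal Ki^\star}.
$$

By Lemma 1 and (6), the numerator and its derivative are bounded by $CEJ^\star$. The denominator is at least $\underline\beta J^\star$, and its derivative is bounded by $CJ^\star$. ∎

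Observe that $\langle f\rangle(t,a)$ involves only cohorts born in $[t-L,t]$.

### 4.3 Stabilizing law

An excess of infection is removed first. Let $X(t)=\max_a\xi^+(t,a)$, which is a continuous function. Put $m_0=\min\{1,\alpha h_0\}$, and assume from now on that $\eta\le m_0/16$.

**Lemma 5. Decay of an excess.** *We have $X\le C$ at all times, and for $t\ge T\ge0$,*

$$
X(t)\le C\Big(e^{-c(t-T)}\max_{[T,T+L]}X+\eta\Big).
$$

*Proof.* Consider a cohort born at a nonnegative time. Where $w>\eta$, relations (7), (8) and (11) give

$$
Dw=\lambda^\star-\lambda-M+\varepsilon D\xi\le-\alpha.
$$

At birth, $w=\varepsilon\xi$. Consequently,

$$
w(t,a)\le\max\{\eta,\ \varepsilon X(t-a)-\alpha a\},\qquad \log u\le w+(1-\varepsilon)X(t). \tag{13}
$$

Let $t\ge L$ and suppose that $X\le Z$ on $[t-L,t]$. By (13), at the points entering the average,

$$
\log u(t-\tau,b)\le\eta+Z-\min\{\varepsilon Z,\alpha b\}.
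$$

Use Lemma 4(i), (ii) and the inequality $\frac12(1+e^{-r})\le e^{-r/4}$, valid for $0\le r\le1$. This gives

$$
X(t)\le2\eta+Z-\tfrac14\min\{\varepsilon Z,m_0\}.
$$

If $Z\ge16\eta/\varepsilon$, it follows that

$$
X(t)\le Z-\tfrac18\min\{\varepsilon Z,m_0\}. \tag{14}
$$

Suppose now that $X\le Z$ on $[T,T+L]$, with $Z\ge16\eta/\varepsilon$. By (14), $X$ cannot reach any level $Z'>Z$ for a first time after $T+L$. Hence $X\le Z$ on $[T,\infty)$, and (14) holds for all $t\ge T+L$.

On $[0,L]$ we have $X\le C$ by (3), so $X\le C$ at all times. For bounded $Z$, the right-hand side of (14) is at most $(1-c)Z$. Iterating $Z\mapsto\max\{(1-c)Z,16\eta/\varepsilon\}$ over intervals of length $L$ proves the lemma. ∎

Vaccination cannot correct a deficit of infection directly. However, a deficit leaves a surplus of susceptible individuals, and the law preserves a definite part of that surplus.

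**Lemma 6. Recovery from a deficit.** *Let $T\ge0$ and $d=\eta+\sup_{t\ge T}X(t)$.*

*(i) $\sigma\ge-Cd$ on every cohort born at time $T$ or later.*

*(ii) Let $0<m\le1$. If $x\ge m$ at all times in $[T,T+3L]$, then at all times in $[T+3L,T+6L]$,*

$$
x\ge m\,e^{-Cd}\big(1+cJ^\star(T)(1-m)\big).
$$

*Proof.* By Lemma 5, $d\le C$. Only the upper bound $\eta+X\le d$ is used, so we may assume $d>0$ and obtain the case $d=0$ as a limit. Functions on a cohort are written as functions of age.

(i) Given an age $a$, let $a_0$ be the largest age in $[0,a]$ at which $w\ge-\eta$. Set $a_0=0$ if there is none. Since $v=0$ on $(a_0,a]$,

$$
\sigma(a)=\sigma(a_0)+\int_{a_0}^a\lambda^\star(1-x),\qquad \sigma(a_0)\ge-\eta-\varepsilon\xi(a_0)\ \text{ if }a_0>0. \tag{15}
$$

Also $\sigma(0)=0$, $\xi\le d$ and $x-1\le Cd$. This proves (i).

(ii) *Step 1: the deficit grows very little.* By (i) and Lemma 4(i), $x\ge e^{-C_2d}\langle x\rangle$ for $t\ge T+L$. Let $\varphi(t)=me^{-kd(t-T)}$, where $kh_0/2>C_2$. Jensen's inequality and Lemma 4(ii) give

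$$
\langle\varphi\rangle\ge\varphi\,e^{kdh_0/2}>\varphi\, e^{C_2d}.
$$

The positive minimum of $x/\varphi$ on $[T,T+6L]\times[0,L]$ therefore cannot be attained at a time $t\ge T+L$. It is attained earlier, where $x/\varphi\ge1$. Hence

$$
x\ge m':=me^{-6Lkd}\quad\text{at all times in }[T,T+6L].
$$

Put $Y=1-m'$, so that $Y\ge1-m$.

*Step 2: the deficit varies slowly along cohorts.* By (i) and (13), $m'e^{-Cd}\le u\le e^d$ at times in $[T+L,T+6L]$. Thus $|u-1|\le Y+Cd$ there.

Consider a cohort born at time $T+2L$ or later, up to time $T+6L$. Lemma 4(i) gives $|x-\langle u\rangle|\le Cd$ on it. Lemma 4(iii) then yields

$$
|x(b)-x(a)|\le C_1Y|b-a|+C_3d. \tag{16}
$$

*Step 3: gain at all ages $a\ge h_0$.* We claim that on such a cohort,

$$
u(a)\ge m'\exp\big(cJ^\star(T)Y-Cd\big)\qquad\text{for }a\ge h_0. \tag{17}
$$

Recall that $u=xe^\sigma$ and $J^\star\le N$. If $Y\le8C_3d$, the claim follows from $u\ge m'e^{-Cd}$ by increasing $C$. If $x(a)\ge1-Y/2$, then $x(a)\ge m'(1+Y/2)\ge m'e^{Y/4}$, and the claim follows from (i).

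In the remaining case, let $h=\min\{h_0,1/(8C_1)\}$. By (16), $x\le1-Y/4$ on $[a-h,a]$. There are two possibilities in (15).

- If $a_0\le a-h$, the interval $[a-h,a]$ contributes at least $cJ^\star(T)Y$ to the integral, by (3) and (6). The other terms are at least $-Cd$.
- If $a_0>a-h$, then $a_0>0$, the integral is nonnegative and $\xi(a_0)\le-Y/4$. Hence $\sigma(a)\ge\varepsilon Y/4-\eta$.

Since $x(a)\ge m'$, (17) holds in both cases.

*Step 4: averaging.* Let $t\in[T+3L,T+6L]$. Inequality (17) holds on a set of $\pi_{t,a}$-mass at least $1/2$, and $u\ge m'e^{-Cd}$ elsewhere. Lemma 4(i) gives

$$
x(t,a)\ge m'e^{-Cd}\big(1+cJ^\star(T)Y\big),
$$

which proves (ii). ∎

The two lemmas combine into a scalar recursion. Fix $T\ge0$ and set $T_n=T+3nL$,

$$
\bar X=\max_{[T,T+L]}X,\qquad d_n=\eta+\sup_{t\ge T_n}X(t),\qquad y_n=\max_{[T_n,T_{n+1}]\times[0,L]}\Big(\frac1x-1\Big)^+ .
$$

By Lemma 5, $d_n\le C(\bar Xe^{-c_0n}+\eta)$ for some $c_0>0$. Apply Lemma 6 at time $T_n$ with $m=1/(1+y_n)$. Write its gain as $1+2\kappa_n(1-m)$, where $\kappa_n=cJ^\star(T_n)$ and $c$ is so small that $2\kappa_n\le\min\{1,c_0\}$. Since $(1+2r)^{-1}\le1-r$ on $[0,1/2]$,

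$$
1+y_{n+1}\le e^{Cd_n}\big(1+(1-\kappa_n)y_n\big).
$$

Therefore

$$
y_{n+1}\le e^{Cd_n-\kappa_n}y_n+Cd_n. \tag{18}
$$

**Theorem 1. Global stabilization with a bounded number of doses.** *Assume (A). Let $z^\star$ be any reference, let $M$ be bounded with $\inf(M-\lambda^\star)>0$, and choose $\varepsilon\in(0,1]$ satisfying (8). For every infected initial state, the closed loop (1), (9) has the following properties.*

*(i) For all $t\ge0$,*

$$
\|z(t)-z^\star(t)\|\le\frac{C}{J(0)^3}\Big(e^{-ct}+J^\star(t)\,e^{-c\int_0^tJ^\star}\Big)\|z(0)-z^\star(0)\|. \tag{19}
$$

*The right-hand side tends to zero and is integrable in time. It decays exponentially if the reference is persistent.*

*(ii) The number of doses delivered by the correction,*

$$
V=\int_0^\infty\!\!\int_0^LP(a)\,v(t,a)\,s(t,a)\,da\,dt,
$$

*is bounded by a constant independent of the initial state.*

*Proof.* Here $\eta=0$, so $\sum_nd_n\le C\bar X\le C$. Let $A_n=\kappa_0+\dots+\kappa_{n-1}$, so that $A_n\le c_0n/2$. Iteration of (18) gives

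$$
y_n\le Ce^{-A_n}\Big(y_0+\sum_{k\ge0}e^{A_{k+1}}d_k\Big)\le C(y_0+\bar X)e^{-A_n}.
$$

By (6), $A_n\ge c\int_T^tJ^\star-C$ for $t\in[T_n,T_{n+1}]$. Define

$$
\rho_T(t)=e^{-c(t-T)}+J^\star(t)\,e^{-c\int_T^tJ^\star},\qquad\text{so that}\quad\int_T^\infty\rho_T\le\frac2c .
$$

Since $|\lambda-\lambda^\star|\le CJ^\star(X+y_n)$ on $[T_n,T_{n+1}]$, we obtain $|\lambda-\lambda^\star|\le C(y_0+\bar X)\rho_T(t)$ for $t\ge T$.

Consider the cohort born at a time $t\ge T$. Equation (7) bounds $\sigma$ above by $\int|\lambda-\lambda^\star|$. Lemmas 5 and 6(i) bound it below by $-C\bar Xe^{-c(t-T)}$. Moreover, $|s-s^\star|\le|\sigma|$ and $\int_0^Lv=\int_0^L(\lambda^\star-\lambda)-\sigma(L)$. Using also the equation for $i-i^\star$, we find that on this cohort

$$
\sup|z-z^\star|+\int_0^Lv\le C(y_0+\bar X)\rho_T(t). \tag{20}
$$

(i) Take $T=0$ and $\Delta=\|z(0)-z^\star(0)\|$. By Lemma 3, $|\lambda-\lambda^\star|\le C\Delta$ up to time $3L$. Hence $\bar X\le C\Delta$, and $y_0\le C\Delta J(0)^{-3}$ by (5). Since $\rho_0(t-a)\le C\rho_0(t)$, inequality (20) gives (19) for $t\ge L$. For $t\le L$, (19) follows from Lemma 3.

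If $\int_0^\infty J^\star=\infty$, then $\rho_0(t)\to0$ directly. Otherwise $J^\star(t)\to0$ by (6), with the same conclusion.

(ii) The correction can be nonzero only where $w\ge0$, and there $x\ge\underline s^{1/\varepsilon}$. Let $T$ be the first time $t\ge L$ at which $\max_ax(t,a)\ge\underline s^{1/\varepsilon}$. Then $v=0$ at all times in $[L,T)$.

Every cohort satisfies $\int vs\le1$. If $T=\infty$, this already gives $V\le2BL$. Otherwise $J(T)\ge cJ^\star(T)$, so (5) and (6) give $y_0\le C$ for this choice of $T$. Also $\bar X\le C$, by Lemma 5.

Among the cohorts born before $T$, only those born in $[-L,L]\cup[T-L,T]$ receive doses. The later cohorts satisfy (20). Therefore

$$
V\le3BL+C\int_T^\infty\rho_T\le C.\qquad ∎
$$

**Remark 2.** Take $\Theta^\star=0$. Then every endemic regime of the unvaccinated population, however unstable, can be approached and held forever with a finite stock of vaccine. The same stock serves for every infected initial state. At the other extreme, the theorem covers references along which $J^\star\to0$, that is, prescribed paths to eradication.

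### 4.4 Robustness analysis

**Theorem 2. Model and implementation errors.** *Under the hypotheses of Theorem 1, let the reference be persistent. There is $\eta_0>0$ such that every $\eta$-implementation with $\eta\le\eta_0$ satisfies, for all $t\ge0$,*

$$
\|z(t)-z^\star(t)\|+\int_0^Lv(t+a,a)\,da\le C\big(J(0)^{-3}e^{-ct}+\eta\big).
$$

*Proof.* Take $T=0$. By persistence, $\kappa_n\ge\kappa>0$. By Lemma 5 and (5), $d_n\le C(e^{-c_0n}+\eta)$ and $y_0\le CJ(0)^{-3}$.

For small $\eta_0$, the multiplier in (18) is at most $\exp(Ce^{-c_0n}-\kappa/2)$. A product of $k$ consecutive multipliers is thus at most $Ce^{-\kappa k/2}$. Hence

$$
y_n\le C\big(J(0)^{-3}e^{-cn}+\eta\big).
$$

The argument leading to (20) gives the stated bound on all cohorts born at nonnegative times. For $t\le L$, the bound on the state is immediate. ∎

Condition (11) covers the continuous saturated law $v=M\min\{1,w^+/\eta\}$, switching with hysteresis, and errors of size at most $\eta$ in the measurement of $w$.

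## 5 Minimal vaccination capacity

The next result shows that a capacity $\theta\lambda^\star$ suffices for all models and all persistent references if and only if $\theta\ge1$.

**Theorem 3. The critical capacity is the force of infection.**

*(i) Assume (A) and let the reference be persistent. There is a feedback with $0\le v\le\lambda^\star$ under which, for every infected initial state, (19) holds and $V<\infty$.*

*(ii) For every $\theta\in(0,1)$, there is a time-independent model satisfying (A), with an endemic equilibrium for $\Theta^\star=0$ whose force of infection is a constant $\Lambda$, and an infected initial state, with the following property. Every input $0\le\Theta\le\theta\Lambda$ gives $\lambda(t,L/2)\le\Lambda/3$ for all $t\ge0$. In particular, no such input makes the solution approach the equilibrium.*

*Proof.* (i) Use (9) with $M=\lambda^\star$ and the modified switching function

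$$
w=\sigma+\varepsilon\max\{\xi,-1\},
$$

where $\varepsilon\in(0,1]$ is so small that $\alpha:=e^{-1}\inf\lambda^\star-\varepsilon G>0$. Lemma 3 holds with the Lipschitz threshold $\bar s=s^\star\min\{e,\lambda^\star/\lambda\}^\varepsilon$.

Consider a cohort born at a nonnegative time. Where $\sigma>\varepsilon$ we would have $w>0$ and $D\sigma=-\lambda\le0$, so $\sigma\le\varepsilon$ throughout. Hence $w>0$ forces $\xi>-1$, and then

$$
Dw=-\lambda+\varepsilon D\xi\le-\alpha .
$$

Both inequalities in (13) therefore remain true.

In (15), the bound at $a_0>0$ becomes $\sigma(a_0)\ge-\varepsilon\max\{\xi(a_0),-1\}$. This is always at least $-d$, and it is at least $\varepsilon Y/4$ when $\xi(a_0)\le-Y/4$. These are the only uses made of that bound. Thus Lemmas 5 and 6 and inequalities (19) and (20) hold unchanged. Inequality (20) with $T=0$ gives $V<\infty$.

(ii) *The model.* Take $L=1$, $P=1$ and $\delta=(1-\theta)/30$. Let $\gamma=0$ on $[0,\delta]$ and $\gamma=\Lambda^2$ on $(\delta,1]$. Below, $o(1)$ refers to $\Lambda\to\infty$ with $\theta$ fixed.

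Put $s^\star(a)=e^{-\Lambda a}$, and let $i^\star$ solve $(i^\star)'=\Lambda s^\star-\gamma i^\star$ with $i^\star(0)=0$. Solving this equation gives

$$
\int_0^1i^\star=\delta+o(1),\qquad i^\star(a)=(1+o(1))\frac{e^{-\Lambda a}}{\Lambda}\ \text{ uniformly on }[2\delta,1]. \tag{21}
$$

Let $\psi_0=1$. Let $\psi_1$ and $\psi_2$ be nonzero nonnegative Lipschitz functions supported in $[1-\delta,1]$ and $[1-5\delta,1-4\delta]$, respectively. Choose nonnegative Lipschitz functions $\phi_0,\phi_1,\phi_2$ with sum $1$ such that:

- $\phi_0\ge\delta$ everywhere, $\phi_0=1$ on $[0,\delta]$, and $\phi_0=\delta$ on $[2\delta,1]$;
- $\phi_2=0$ on $[0,1-4\delta]$, and $\phi_1=0$ on $[1-3\delta,1]$.

The kernel

$$
\beta(a,b)=\Lambda\sum_{j=0}^2\frac{\phi_j(a)\psi_j(b)}{\int_0^1\psi_ji^\star}
$$

satisfies (A), and

$$
\lambda(t,a)=\Lambda\sum_{j=0}^2\phi_j(a)p_j(t),\qquad p_j(t)=\frac{\int_0^1\psi_j(b)\,i(t,b)\,db}{\int_0^1\psi_ji^\star}.
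$$

In particular, $(s^\star,i^\star)$ is an equilibrium with $\lambda^\star=\Lambda$.

*A trapping region.* Consider the inequalities

$$
\delta\le p_0\le7,\qquad p_1\le\delta,\qquad p_2\ge4/\delta. \tag{22}
$$

We claim that, for large $\Lambda$, if (22) holds on $[t-1,t)$ and $0\le\Theta\le\theta\Lambda$, then (22) holds strictly at time $t$.

During that interval, $\lambda\ge\delta^2\Lambda$ at all ages. Also $\lambda\le7\Lambda$ on $[0,2\delta]$ and $\lambda\le8\delta\Lambda$ on $[2\delta,1-4\delta]$. The four inequalities are checked in turn.

1. On $[0,\delta]$ we have $\gamma=0$ and $\lambda\ge\delta\Lambda$, so $Di\ge-\frac{\delta}{\delta+\theta}Ds$. Hence $i(t,b)\ge\frac{\delta}{\delta+\theta}(1-e^{-\delta\Lambda b})$ there. By (21), $p_0(t)\ge\frac{\delta}{\delta+\theta}-o(1)>\delta$.

2. On $[2\delta,1-4\delta]$ we have $i\le e^{-\delta\Lambda^2}+7/\Lambda=o(1)$. The other ages have total length $6\delta$. Thus $p_0(t)\le6+o(1)<7$.

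3. On $[0,1-4\delta]$ we have $s\ge e^{-(\theta+22\delta)\Lambda}$. On the support of $\psi_2$ this gives $i\ge\frac{\delta^2}{2\Lambda}e^{-(\theta+22\delta)\Lambda}$, whereas $i^\star\le\frac2\Lambda e^{-(1-5\delta)\Lambda}$. Hence $p_2(t)\ge\frac{\delta^2}4e^{3\delta\Lambda}>4/\delta$.

4. On $[1-3\delta,1-2\delta]$ we have $\lambda\ge2\Lambda/\delta$, so $s\le e^{-2\Lambda}$ at age $1-2\delta$. On the support of $\psi_1$ this gives $i\le e^{-\delta\Lambda^2}+e^{-2\Lambda}$, whereas $i^\star\ge e^{-\Lambda}/(2\Lambda)$. Hence $p_1(t)=o(1)<\delta$.

This proves the claim.

*The initial state.* Take the stationary profile produced by (1) with $\Theta=0$ and with the force of infection frozen at $(p_0,p_1,p_2)=(1,0,4/\delta)$. This state is infected and results from a history on $[-1,0)$ satisfying (22). By the claim, (22) holds strictly at $t=0$.

The $p_j$ are continuous for $t\ge0$, and the claim excludes a first exit time. Thus (22) holds forever, and $\lambda(t,1/2)\le8\delta\Lambda<\Lambda/3$. ∎

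## 6 Exact controllability of the PIDE model

When the reference itself uses vaccine, the input may also be lowered slightly, and convergence can be completed in finite time. The scheme of stabilizing first and then controlling locally is classical (see e.g. [16]). The local step prescribes $i$ and computes the input from it, as in flatness-based planning [6]. The change of coordinates behind this step is that of [17].

**Theorem 4. Global exact controllability.** *Assume (A). Let the reference be persistent, and let $M$ be bounded with $\inf(M-\lambda^\star)>0$. Suppose that one of the following holds:*

*(a) $\inf\Theta^\star>0$;*

*(b) $\beta=\beta(a)$, the reference is an equilibrium with input $\Theta^\star(a)$, and $\Theta^\star$ is bounded away from zero on some nonempty age interval $(a_1,a_2)$.*

*Then, for every infected initial state, there is an input $0\le\Theta\le\Theta^\star+M$ such that $z(t)=z^\star(t)$ for all $t\ge C(1+|\log J(0)|)$.*

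*Proof.* Let $\delta>0$ be a small constant, fixed at the end. By Theorem 1, the law (9) achieves $\|z(t_0)-z^\star(t_0)\|\le\delta$ at a time $t_0\le C_\delta(1+|\log J(0)|)$. Shift time so that $t_0=0$.

Let $z^0$ be the solution continued from there with the input $\Theta^\star$, and let $\lambda^0$ and $J^0$ be its force of infection and prevalence. On $[0,4L]$, Grönwall's inequality gives

$$
|z^0-z^\star|+|D(z^0-z^\star)|\le C\delta .
$$

Here and below, $C$ is independent of $\delta$.

(a) Let $\chi(t)\in[0,1]$ be smooth, equal to $1$ near $t=0$ and to $0$ for $t\ge L$. Set

$$
i=i^\star+\chi\,(i^0-i^\star),\qquad \lambda=\mathcal Ki,\qquad s=s^\star+\frac{\chi\lambda^0(s^0-s^\star)+\dot\chi\,(i^0-i^\star)}{\lambda}.
$$

Since $\lambda=\lambda^\star+\chi(\lambda^0-\lambda^\star)$, direct computation gives $Di=\lambda s-\gamma i$. The pair $(s,i)$ satisfies the boundary conditions, starts at $z^0(0)$, and equals $z^\star$ for $t\ge L$.

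For small $\delta$, the functions $\lambda$ and $\lambda^0$ are uniformly Lipschitz and bounded away from zero. Hence $|s-s^\star|+|D(s-s^\star)|\le C\delta$. The input $\Theta=-Ds/s-\lambda$ produces this solution and satisfies $|\Theta-\Theta^\star|\le C\delta$. It is admissible for small $\delta$.

(b) Now $\lambda=\beta(a)J(t)$. By Lemma 1, $J^0$ has Lipschitz constant $C\delta$ on $[0,4L]$. For $t\ge L$, the state $z^0(t)$ is determined by $J^0$ on $[t-L,t]$, through cohort equations with no other dependence on time. Therefore

$$
f_h(t,a)=i^0(t+h,a)-i^0(t,a)
$$

satisfies $|f_h|+|Df_h|\le C\delta h$ for $L\le t\le4L-h$. By Lemma 1 again, $J^0(\cdot+h)-J^0$ has Lipschitz constant $C\delta h$. It follows that

$$
\|J^0-J^\star\|_{W^{2,\infty}(L,4L)}\le C\delta.
$$

Let $\chi\in[0,1]$ be smooth, equal to $1$ near $[0,2L]$ and to $0$ for $t\ge3L$. Put $J=J^\star+\chi(J^0-J^\star)$. Let $(\hat s,\hat\imath)$ solve (1) from $z^0(0)$, with input $\Theta^\star$ and with the *prescribed* force of infection $\beta J$. It equals $z^0$ until slightly after time $2L$, and it equals $z^\star$ for $t\ge4L$.

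With $\Gamma(a)=\exp(-\int_0^a\gamma)$, we have for $t\ge2L$

$$
\hat\imath(t,a)=\int_0^a\frac{\Gamma(a)}{\Gamma(b)}\,\beta(b)J(t-a+b)\exp\Big(-\int_0^b\big[\Theta^\star(b')+\beta(b')J(t-a+b')\big]db'\Big)db .
$$

This expression involves $J$ only on $[L,\infty)$. Differentiating it twice in $t$ shows that the defect

$$
q(t)=J(t)-\int_0^LP(a)\hat\imath(t,a)\,da
$$

satisfies $\|q\|_{W^{2,\infty}}\le C\delta$. Moreover, $q$ vanishes near $[0,2L]$ and for $t\ge4L$.

Choose $\phi\in C_c^\infty(a_1,a_2)$ with $\int P\Gamma\phi=1$, and set

$$
i=\hat\imath+\Gamma q\phi,\qquad s=\hat s+\frac{\Gamma\,D(q\phi)}{\beta J},\qquad \Theta=-\frac{Ds}{s}-\beta J .
$$

Then $\int Pi=J$ and $Di=\beta Js-\gamma i$. Thus $(s,i)$ solves the nonlinear model with input $\Theta$. It starts at $z^0(0)$ and equals $z^\star$ for $t\ge4L$.

Finally, $\Theta=\Theta^\star$ outside $(a_1,a_2)$, and $|\Theta-\Theta^\star|\le C\delta$ inside. The input is admissible for small $\delta$. ∎

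**Remark 3.** The hypothesis on $\Theta^\star$ cannot simply be removed. Take $L=1$, $P=1$, $\gamma=0$ and $\beta=e$. Then $s^\star=e^{-a}$, $i^\star=1-e^{-a}$ is an equilibrium with $\Theta^\star=0$.

Suppose that $i(0,\cdot)\le i^\star/2$ and put $g=i^\star-i$. Since $s\le1-i=s^\star+g$, every input gives

$$
Dg+\lambda g\ge s^\star\,\mathcal Kg.
$$

Grönwall's inequality for the negative part shows that $g\ge0$. The first-zero argument of Lemma 2 then gives $\int_0^1g(t,b)\,db>0$ for all $t$. From such a state the equilibrium is never reached in finite time, although it is approached exponentially under (9) whenever the state is infected.

## 7 Conclusion and Perspectives

For age-dependent SIR models with a positive Lipschitz kernel, instability, multiple endemic states and chaos are no obstacle to control by vaccination. Theorem 1 gives a nonnegative saturated law that globally stabilizes every reference with a bounded number of additional doses. For persistent references, Theorem 2 shows that small errors have a proportionally small effect, and Theorem 3 identifies the target's force of infection as the critical capacity. Theorem 4 gives exact arrival when the reference uses vaccine as in (a) or (b).

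Several questions remain. The threshold of Theorem 3 is a worst case over models, and a particular kernel may need less capacity. The constants have not been optimized, and the proof works with time windows of several life spans, so it makes no claim of fast convergence. The global phase uses vaccination and measurements at all ages, and it would be useful to know which kernels allow childhood vaccination alone. Imperfect vaccines, which no longer reproduce the effect of an infection on the susceptible class, call for a different argument.

## A Notation summary

| Symbol | Interpretation |
|---|---|
| $L$, $B$, $P$, $N$ | Maximal age, birth rate, age density, population size |
| $\beta$, $\gamma$ | Contact kernel, recovery rate |
| $z=(s,i)$ | Susceptible and infected fractions |
| $\lambda$, $J$ | Force of infection, prevalence |
| $\Theta^\star$, $v$, $M$ | Reference vaccination rate, correction, capacity |
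| $x=e^\xi$, $e^\sigma$, $u$ | Force of infection, susceptible fraction and incidence, relative to the reference |
| $w$, $\varepsilon$, $\eta$ | Switching function, design exponent, tolerance |
| $X$, $y_n$ | Excess and deficit of infection |
| $V$ | Number of doses delivered by the correction |
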